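# Efficient Estimation under Outcome-Dependent Right Censoring without Positivity: One Nuisance Model Suffices at Any Censoring Rate

Claude

*Autonomous unpublished manuscript*

**Summary.** Existing theory for regression on a right-censored covariate under outcome-dependent censoring assumes that follow-up covers the range of the covariate. To reach the efficiency bound, it also needs two nuisance distributions to be estimated well. We remove both requirements in the normal regression model. We first show that, under the usual Weibull censoring model, the augmented inverse probability weighted (AIPW) estimating function has no moment of order above one. We then construct a root-$n$ asymptotically normal estimator that needs no positivity or common support condition. It uses a parametric or nonparametric model for either nuisance distribution and leaves the other unrestricted. It reaches the semiparametric bound under positivity and, under stated regularity conditions, when follow-up ends early or runs out no faster than the events. For monotone regression functions, its variance cannot be improved throughout any neighborhood of the true law.

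*Key words:* Censored covariate; Efficiency; Outcome dependent; Positivity; Robustness.

## 1. Introduction

Studies of progressive disease often describe a clinical score as a function of the time at which a milestone is reached. In Huntington disease cohorts, most participants leave before the milestone, and when they leave depends on the score. The milestone time is then a right-censored covariate with outcome-dependent censoring.

We work in the model of Vazquez and others (2025):
$$Y=m(X,Z;\beta)+\sigma\epsilon,\qquad \epsilon\mid X,Z\sim\text{Normal}(0,1),\qquad C\perp X\mid(Y,Z).$$
The data are $n$ independent copies of $O=(Y,W,\Delta,Z)$, where $W=\min(X,C)$ and $\Delta=1(X\le C)$. The target is $\theta=(\beta,\sigma)\in\Theta\subset\mathbb R^p$. The nonnegative times $X$ and $C$ have conditional densities $f_{X|Z}$ and $f_{C|Y,Z}$.

Theorem 1 of Vazquez and others (2025) gives asymptotic normality of an AIPW estimator when a parametric model for $f_{C|Y,Z}$ is correct. Its conditions include *positivity*: the probability of observing $X$ stays away from zero. The strongest subsequent result we know is the SPYCE estimator of Han and others (2026), which extends work on outcome-independent censoring (Lee and others, 2025; Zhang and others, 2025). SPYCE is consistent if either nuisance model is correct. It is efficient if both are correct or both are estimated nonparametrically. Its identification result assumes that $X$ and $C$ have the same conditional range.

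In this paper we drop all such conditions on follow-up. We identify an information matrix $I_*$ that is positive definite as soon as the uncensored design is nondegenerate, and we attain the variance $I_*^{-1}$ with one nuisance model.

| | Condition on follow-up | Models needed for normality | Models needed to reach the bound |
|---|---|---|---|
| AIPW | positivity | censoring | bound not claimed |
| SPYCE | common range | either | both |
| This paper | none | either | either, in the cases of Proposition 2(ii) |

Several ingredients are borrowed.

- Conditioning on selection comes from two-phase sampling (Breslow and Cain, 1988). Che and others (2023) augment it while allowing zero selection probabilities.
- Augmentation by censoring martingales is due to Robins and Rotnitzky (1992).
- Minimizing worst-case bias over a model, instead of estimating a second nuisance function, is the approach of Hirshberg and Wager (2021). Pham and others (2024) apply it to discrete survival times under an overlap condition.
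- Our initial fit uses robust tests in the style of Baraud and others (2017).
- Our balancing step combines multiplicative weights for games (Freund and Schapire, 1999) with chaining (Gaillard and Gerchinovitz, 2015).

Section 2 explains why inverse weights fail and what replaces them. Section 3 gives the estimators, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2. A cautionary note on inverse weights

Write $f_\theta(y|x,z)$ for the normal outcome density, $S^F$ for its score at the true value $\theta_0$, and $S_\theta=E(S^F\mid O)$. The true nuisance densities are $f_0(x|z)$ and $g_0(c|y,z)$. For a censoring density $g$, put
$$\pi_g(y,t,z)=\int_t^\infty g(c|y,z)\,dc,\qquad \pi=\pi_{g_0}.$$
Let $F(t|y,z)$ be the distribution function of $X$ given $(Y,Z)$, and $\bar F=1-F$. The law of $O$ is $P$, and $\|\cdot\|$ is the $L_2(P)$ norm. With $\dot m=\partial m/\partial\beta$, we assume throughout:

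**(A1)** $\Theta$ is compact and convex, $\sigma>0$ on $\Theta$, and $\theta_0$ is interior. The function $m$ and its first two $\beta$-derivatives are jointly continuous, and $E\sup_\beta|\dot m(X,Z;\beta)|^2<\infty$.

**(A2)** $E\{\Delta\,\dot m(X,Z;\beta_0)^{\otimes2}\}$ is nonsingular, and $\text{pr}\{\Delta=1,\ m(X,Z;\beta)\ne m(X,Z;\beta_0)\}>0$ for $\beta\ne\beta_0$.

For a linear mean, (A2) says only that the uncensored design has full rank. The censoring rate may be anything below 100%.

### 2.1 Weighted estimating functions can have infinite variance

The working model of Vazquez and others (2025), with a linear predictor as in their simulations, is
$$\pi(y,t,z)=\exp\big[-\{t\exp(-\eta_0-\eta_Yy-\eta_Z^Tz)\}^{1/\sigma_\eta}\big].\tag{1}$$

**Proposition 1.** *Suppose (1) holds with $\eta_Y\ne0$, the mean has an intercept, and $m(X,Z;\beta_0)$ is not a function of $Z$ alone. For any $\Psi$, let $\Phi$ be the intercept coordinate of the AIPW function*
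$$\Delta S^F/\pi+(1-\Delta/\pi)\Psi(Y,Z).$$
*Then $E|\Phi|^q=\infty$ for every $q>1$, and $n^{-1}\sum_i\Phi(O_i)$ is not $O_p(n^{-a})$ for any $a>0$.*

So the usual regularity conditions fail in model (1) whenever censoring actually depends on the outcome. Related failures are described by Khan and Tamer (2010) and, for survival outcomes, by Tenkorang and others (2026).

### 2.2 Unbiased estimating functions without weights

Consider two subspaces of $L_2(P)$:
$$\mathcal A_1=\{\Delta e(Y,X,Z):E(e\mid X,Z,\Delta=1)=0\},\qquad \mathcal A_2=\{\psi:E(\psi\mid Y,X,Z)=0\}.$$
The first contains complete-case functions that are centered rather than weighted. The second contains the augmentation terms. Let $\mathcal H$ be the closure of $\mathcal A_1+\mathcal A_2$, let $S_*$ be the projection of $S_\theta$ on $\mathcal H$, and put
$$I_*=E(S_*^{\otimes2}),\qquad \varphi_*=I_*^{-1}S_*.$$
The efficient score $S_{\rm eff}$ is the projection of $S_\theta$ on $\mathcal U=\{\psi:E(\psi\mid X,Z)=0\}\supseteq\mathcal H$; compare Proposition 2 of Han and others (2026). It is the same whether $g_0$ is known or unrestricted. Write $I_{\rm eff}=E(S_{\rm eff}^{\otimes2})$.

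**Proposition 2.**

*(i) $I_*$ is positive definite and $I_*\le I_{\rm eff}$.*

*(ii) $I_*=I_{\rm eff}$ in each of the following cases.*

- *(a) Positivity: $\pi(Y,X,Z)$ is bounded away from zero.*
- *(b) Follow-up ends early: for almost every $z$ there is $\tau<\infty$ with $\text{pr}(C\le\tau|z)=1$ and $\text{pr}(X>\tau|z)>0$; the function $m(\cdot,z;\beta_0)$ is strictly monotone; and $E(e^{a|Y|}\mid X=x,Z=z,\Delta=1)$ is bounded in $x$ for each $a>0$.*
- *(c) Follow-up runs out no faster than events: for some $w(y,z)$ with $E\{(1+|Y|)w^2\mid Z\}<\infty$, we have $\bar F\le w\pi$ for all $t$ and $|S_{\rm eff}|^2\le w$.*

*(iii) Suppose $m(\cdot,z;\beta_0)$ is strictly monotone for almost every $z$. There are laws $P_j\to P$ in total variation, differing from $P$ only in the censoring density, with $I_{\rm eff}(P_j)\le I_*(P)$.*

For monotone $m$, case (b) includes Weibull dropout (1) combined with an independent end of study that some event times exceed. By (iii) and the convolution theorem (van der Vaart, 1998, Theorem 25.20), an estimator that is regular at $P_j$ has asymptotic variance at least $I_*(P)^{-1}$ there. Any gain over $I_*^{-1}$ is therefore lost under an arbitrarily small change in follow-up.

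## 3. Consistent and efficient estimators without positivity

### 3.1 Working models and two shared steps

A working model $\mathcal R$ is of one of two kinds.

- In a *censoring model*, $R=g$ ranges over a set $\mathcal G$. Put $q_R(y,t,z)=g(t|y,z)$ and $N=1-\Delta$.
- In a *covariate model*, $R=(\theta,f)$ ranges over $\Theta\times\mathcal F$. Put $q_R(y,t,z)=f_\theta(y|t,z)f(t|z)$ and $N=\Delta$.

The model is *correct* if it contains the true value $R_0$. We restrict only its size.

**(A3)** $\mathcal R$ is compact for a known pseudometric $d$, with log covering numbers $O(\varepsilon^{-\gamma})$ for a known $\gamma\in(0,2)$. There is a constant $K$, not necessarily known, such that $Kd^2(R,R')$ bounds
$$E\int(\sqrt{q_R}-\sqrt{q_{R'}})^2(Y,t,Z)\,dt\quad\text{or}\quad E\iint(\sqrt{q_R}-\sqrt{q_{R'}})^2(y,t,Z)\,dt\,dy$$
for a censoring or covariate model, respectively. In the latter case, $d$ is $|\theta-\theta'|$ plus a pseudometric on $\mathcal F$.

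Model (1) with a compact parameter set satisfies (A3) if $E(Y^2+|Z|^2)<\infty$. For bounded $C$ and $Z$, so does the nonparametric model in which $\sqrt g$ lies in a Hölder ball of order above $(\dim Z+2)/2$ in the variables $(c,\arctan y,z)$.

Split the data into three samples of size $n_1=\lfloor n/\log n\rfloor$ and a fourth containing the rest. Denote their averages by $\mathbb P_1,\dots,\mathbb P_4$. Put
$$r=n_1^{-1/(2+\gamma)},\qquad \rho=rn^{-1/4},\qquad\kappa=1/\log n,\qquad B=(\log n)^3.$$
Then $r^2\ll\rho\ll n^{-1/2}$, each by a power of $n$. If a step below has no admissible choice, the estimator is defined arbitrarily.

**Localization.** Let $L_R(y,t,z)=\int_t^\infty q_R(y,t',z)\,dt'$. The likelihood depends on $R$ through $\mathcal L_R=\{Nq_R+(1-N)L_R\}(Y,W,Z)$. Put
$$\Xi_{R,R'}=(\mathcal L_{R'}-\mathcal L_R)/(\mathcal L_{R'}+\mathcal L_R),\qquad 0/0=0.$$
On a minimal $r$-net of $\mathcal R$, give $R'$ the score $\min_R\mathbb P_1\Xi_{R,R'}$, the minimum being over the net. Let $\hat R$ have the highest score. Let $\mathcal T$ contain all points of $\mathcal R$ within distance $2r$ of a net point whose score is at least $-r^2\log n$.

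A hat on $L$ or $\lambda$ means evaluation at $\hat R$. Define
$$\lambda_R=q_R/\max(L_R,\kappa),\qquad \mathcal D=\{(y,t,z):\hat L\ge4\kappa\}.$$
For a covariate model, functions such as $\lambda_R$ and $v$ have a second, *outcome* component with argument $(y,z)$. There we set $\lambda_R(y,z)=L_R(y,0,z)$, the density of $Y$ given $Z$. Define
$$\int v\,dA_O=\int_0^W(v1_{\mathcal D})(Y,t,Z)\,dt\ \Big[+\int v(y,Z)\,dy\Big],$$
$$\hat M(v)=N\,(v1_{\mathcal D})(Y,W,Z)\ \big[+v(Y,Z)\big]-\int v\hat\lambda\,dA_O,$$
where the bracketed terms appear only for a covariate model. Finally, put $s_R=2\{(\lambda_R/\hat\lambda)^{1/2}-1\}$, with $s_R=0$ where $\hat\lambda=0$.

**Balancing.** The inputs are a real function $\ell$ on $\mathcal T$ and a function $\xi_O$, which may depend on the observation, with $|\xi_O|\le B$. We seek a small $v$ for which
$$b(v,R)=\ell(R)+E\int(\xi_O-v)s_R\hat\lambda\,dA_O\tag{2}$$
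is small for all $R\in\mathcal T$. Up to sign, $b(v,R_0)$ will be the first-order bias of the estimator.

Let $\varepsilon_l=2^{-l}r$ for $l=0,\dots,l_n$, where $l_n$ is the first index with $\varepsilon_l\le r^2$. Let $R^{(l)}$ be the point nearest $R$ in a minimal $\varepsilon_l$-net of $\mathcal T$, contained in $\mathcal T$. Write $[x]_a$ for $x$ clipped to $[-a,a]$, and put $a_l=\varepsilon_l^2/r^2$. Let $\mathcal E_l$ be the finite set of pairs
$$\iota=(\ell_\iota,s_\iota)=\pm\big(\ell(R^{(l)})-\ell(R^{(l-1)}),\ [s_{R^{(l)}}-s_{R^{(l-1)}}]_{a_l}\big),\qquad R\in\mathcal T,$$
with terms at level $-1$ set to zero. Put
$$G_\iota(v,O)=\ell_\iota+\int(\xi_O-v)s_\iota\hat\lambda\,dA_O,\qquad \alpha_l^{-1}=\max_{\mathcal E_l}|\ell_\iota|+2B^2a_l.$$
Pass through the third sample, $i=1,\dots,n_1$, setting
$$w_{i\iota}\propto\exp\Big\{\alpha_l\sum_{i'<i}G_\iota(v_{i'},O_{i'})\Big\},\qquad v_i=\Big[\rho^{-1}\sum_l\sum_{\iota\in\mathcal E_l}w_{i\iota}s_\iota\Big]_B.$$
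The weights sum to one within each level. The output is $\hat v=n_1^{-1}\sum_iv_i$.

### 3.2 An estimator that models only the censoring

Fix a countable, uniformly dense set $\mathcal C$ of continuous functions of $(y,x,z)$ vanishing at infinity. Enumerate the triples $(j,\phi,v)\in\mathbb N\times\mathcal C^p\times\mathcal C^p$ by $k$, and write $v^{[k]}$ for the last entry. With
$$\chi=1\{\max(|y|,x,|z|)\le j\}\min\{1,(j\pi_g-1)_+\},$$
define
$$e_{k,\theta,g}(y,x,z)=\chi(y,x,z)\int\{\phi(y,x,z)-\phi(y',x,z)\}(\chi\pi_g)(y',x,z)f_\theta(y'|x,z)\,dy'.$$
No probability is inverted, and antisymmetry in $(y,y')$ gives
$$\int e_{k,\theta,g}\,\pi_g\,f_\theta\,dy=0\quad\text{for all }(x,z).\tag{3}$$

By compactness, there is a known $K_k\ge j$ that bounds $v^{[k]}$, $e_{k,\theta,g}$ and its first two $\theta$-derivatives. It can be chosen so that replacing $g$ by $g'$ changes $e_{k,\theta,g}$ and $\partial_\theta e_{k,\theta,g}$ by at most
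$$K_k\Big\{|\pi_g-\pi_{g'}|+\int|\pi_g-\pi_{g'}|(y',x,z)f_{\theta_0}(y'|x,z)\,dy'\Big\},\tag{4}$$
whatever $\theta_0\in\Theta$ is. Let $k_n\to\infty$ be the largest $k\le\log n$ with $4\max(K_1,\dots,K_k)\le\log n$.

1. Localize $\mathcal G$ to obtain $\hat g$ and $\mathcal T$.
2. Let $\tilde\theta$ minimize $\max_{k\le k_n}|\mathbb P_2\Delta e_{k,\theta,\hat g}|$ over $\Theta$. Put
$$\hat J_k=-\mathbb P_2\Delta\,\partial_\theta e_{k,\tilde\theta,\hat g},\qquad \tilde\varphi_k=\hat J_k^{-1}\{\Delta e_{k,\tilde\theta,\hat g}+\hat M(v^{[k]})\}.$$
3. Among $k\le k_n$ with $|\hat J_k^{-1}|\le\log n$, choose one minimizing $\mathbb P_2|\tilde\varphi_k|^2$. For this $k$, put $\xi=\hat J_k^{-1}\Delta e_{k,\tilde\theta,\hat g}$ and $\tilde v=\hat J_k^{-1}v^{[k]}$.
4. Balance each coordinate with $\ell=0$ and $\xi_O=\xi(O)-\tilde v$. Set
$$\hat\varphi=\xi+\hat M(\tilde v+\hat v),\qquad\hat\theta=\tilde\theta+\mathbb P_4\hat\varphi,\qquad\hat\Sigma=\mathbb P_4\hat\varphi^{\otimes2}.$$

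**Theorem 1.** *Assume (A1)–(A2), and let $\mathcal G$ be a correct censoring model satisfying (A3). Then, with no further condition on $f_{X|Z}$, on $\pi$ or on the law of $Z$,*
$$n^{1/2}(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\varphi_*(O_i)+o_p(1)\to_d\text{Normal}(0,I_*^{-1}),$$
*and $\hat\Sigma\to_pI_*^{-1}$. The estimator is regular. It is semiparametrically efficient whenever $I_*=I_{\rm eff}$, in particular in cases (a)–(c) of Proposition 2.*

Under positivity, $\hat\theta$ is thus at least as precise as every regular AIPW estimator, without any model for $f_{X|Z}$. It also remains root-$n$ normal in the setting of Proposition 1.

### 3.3 An estimator that models only the covariate

Fix a unit vector $c$, for example a coordinate vector. Localize $\Theta\times\mathcal F$ to obtain $\hat R=(\tilde\theta,\hat f)$. Balance with $\ell(R)=c^T\{\theta(R)-\tilde\theta\}$ and $\xi_O=0$, and set
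$$\hat\theta_c=c^T\tilde\theta+\mathbb P_4\hat M(\hat v),\qquad\hat\sigma_c^2=\mathbb P_4\hat M(\hat v)^2.$$

**Theorem 2.** *Assume (A1)–(A2), and let $\Theta\times\mathcal F$ be a correct covariate model satisfying (A3). Then, with no further condition on $f_{C|Y,Z}$,*
$$n^{1/2}(\hat\theta_c-c^T\theta_0)/\hat\sigma_c\to_d\text{Normal}(0,1),\qquad\hat\sigma_c^2\le c^TI_*^{-1}c+o_p(1).\tag{5}$$

The analyst need not know which model is correct. Enumerate $\mathcal C$ as $\phi_1,\phi_2,\dots$, rescaled to be bounded by one, and put
$$\zeta_{i,g}=(1-\Delta)(\phi_i\pi_g)(Y,W,Z)-\int_0^W\phi_i(Y,t,Z)g(t|Y,Z)\,dt.$$

**Corollary 1.** *Assume (A1)–(A2). Suppose both working models satisfy (A3) and at least one is correct. Report $(c^T\hat\theta,\ c^T\hat\Sigma c)$ if $\max_{i\le\log n}|\mathbb P_2\zeta_{i,\hat g}|\le n^{-1/4}$, and $(\hat\theta_c,\hat\sigma_c^2)$ otherwise. The reported pair satisfies (5).*

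## 4. Discussion

Positivity is a requirement of inverse weighting, not of the regression problem. Centering the complete cases gives root-$n$ inference however early follow-up ends, provided (A2) holds. Balancing then removes the need for a second nuisance model.

The results have three limitations. First, we do not claim $I_*=I_{\rm eff}$ at every law. Where they differ, an estimator using two correct models may have a smaller pointwise variance, although Proposition 2(iii) shows that this gain is unstable for monotone $m$. Second, our limits hold at each fixed law; in particular, the selection rule of Corollary 1 carries no uniform guarantee under local misspecification. Third, the nets are large for nonparametric models, and we have not studied finite-sample performance.

## Supplementary Material

Throughout, $K$ is a generic constant. A quantity is $\tilde O(x)$ if it is bounded by $K(\log n)^Kx$ on an event whose probability tends to one. Expectations of fitted functions are over a new observation.

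Let $\lambda_X$ and $\lambda_C$ be the true hazards given $(Y,Z)$, and put
$$M_X(v)=\Delta v(Y,W,Z)-\int_0^Wv\lambda_X\,dt,\qquad M_C(v)=(1-\Delta)v(Y,W,Z)-\int_0^Wv\lambda_C\,dt.$$
We use the martingale representation theorem for point processes (Brémaud, 1981; see also Ritov and Wellner, 1988). It states that each $\psi\in L_2(P)$ is an orthogonal sum
$$\psi=\psi_0(Y,Z)+M_X(v_1)+M_C(v_2),$$
where $\|M_X(v)\|^2=E(\Delta v^2)$ and $\|M_C(v)\|^2=E\{(1-\Delta)v^2\}$.

Put $D=E(\psi\mid Y,X,Z)$ and $V(t)=E(D\mid X>t,Y,Z)$. Integrating out $C$ gives $D=\psi_0+(\pi v_1)(X)-\int_0^X\pi v_1\lambda_X\,dt$. By uniqueness of the uncensored representation,
$$\psi_0=V(0),\qquad\pi v_1=D-V.\tag{6}$$
Hence $\mathcal A_2=\{M_C(v)\}$, the tangent space for $g$. The scores $S_\theta$, $S_*$ and $S_{\rm eff}$ are orthogonal to it.

For a complete-case function $\Delta e$, let $u(y,t,z)=E(\Delta e\mid W\ge t,y,z)$, taken as zero when the conditioning event is null. The jumps of the martingale $u(t)1(W>t)+\Delta e1(W\le t)$ give
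$$\Delta e=u(Y,0,Z)+M_X(e-u)-M_C(u).\tag{7}$$

### S1. Proof of Proposition 1

Work with intercept coordinates, so $S^F=(Y-m)/\sigma_0^2$. Where $\pi\le1/2$,
$$E(|\Phi|^q\mid Y,X,Z)=(1-\pi)|\Psi|^q+\pi|\Psi+(S^F-\Psi)/\pi|^q\ge2^{1-q}\pi^{1-q}|S^F-\Psi|^q.$$
For $z$ in a set of positive probability, there are two compact subsets of $(0,\infty)$, each with positive conditional probability for $X$, on which the values of $m$ are separated. For each $y$, $|S^F-\Psi|$ exceeds a fixed positive constant throughout at least one of them. On both sets, $\log(1/\pi)$ grows exponentially in $|y|$ as $\eta_Yy\to-\infty$, while $\log f_{\theta_0}\ge-K(1+y^2)$. The integral over $y$ therefore diverges.

Suppose the average were $O_p(n^{-a})$ with $0<a<1$. Symmetrization and Lévy's inequality for the largest summand would make $n\,\text{pr}(|\Phi-\Phi'|>Kn^{1-a})$ bounded, where $\Phi'$ is an independent copy. All moments of order below $1/(1-a)$ would then be finite, a contradiction. ∎

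### S2. Proof of Proposition 2

**(i)** The inequality follows from $\mathcal H\subseteq\mathcal U$. If $c^TS_*=0$, then $c^TS_\theta\perp\mathcal A_1$, so $c^TS^F$ is a function of $(X,Z)$ on $\{\Delta=1\}$. But
$$\sigma_0c^TS^F=c_\beta^T\dot m\,\epsilon+c_\sigma(\epsilon^2-1),$$
and $\epsilon$ has a density given $(X,Z,\Delta=1)$. Thus $c_\sigma=0$ and $\Delta c_\beta^T\dot m=0$. By (A2), $c=0$.

**(ii)(a)** For $\psi\in\mathcal U$ we have $\Delta D/\pi\in\mathcal A_1$ and $\psi-\Delta D/\pi\in\mathcal A_2$. So $\mathcal U=\mathcal H$.

For (b) and (c), let $\psi$ be a coordinate of $S_{\rm eff}$ and $s$ the same coordinate of $S_{\rm eff}-S_*$. Then $s\in\mathcal U\cap\mathcal H^\perp$ and $Es^2=E(s\psi)$. Orthogonality to $\mathcal H$ means that
$$\Delta s=\Delta a(X,Z),\qquad s=s_0(Y,Z)+M_X(v_1)$$
for some $a$, $s_0$ and $v_1$. These properties persist given almost every $Z=z$, so we fix $z$ and omit it.

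If $\text{pr}(X>t)>0$, choose $t'$ with $\text{pr}(t<X\le t')>0$. Ratios of normal densities with means in $m([0,t'])$ are at most $Ke^{K|y|}$. Hence, with $K$ depending on $t$,
$$1/\bar F(t|y)\le Ke^{K|y|}.\tag{8}$$

**(b)** The value of $s$ on an observation censored at $t$ is $s^0(t,y)=s_0-\int_0^tv_1\lambda_X$. Where $\pi>0$ we have $s^0+v_1=a$ almost everywhere for $dF$, so $d(\bar Fs^0)=-a\,dF$. Thus $s=Ta+Qs_0$, where
$$Ta=\Delta a(X)-\frac{1-\Delta}{\bar F(W|Y)}\int_0^Wa\,dF(\cdot|Y),\qquad Qq=\frac{(1-\Delta)q(Y)}{\bar F(W|Y)}.$$
Cauchy–Schwarz, Fubini's theorem, (8) and the moment condition give
$$\|Ta\|^2\le E[\Delta a^2\{1+1/\bar F(\tau|Y)\}]\le K\,E(\Delta a^2).$$
In particular, $Qs_0\in L_2(P)$.

For $x>\tau$, $E(s\mid Y=y,X=x)$ equals $D_\infty(y)=\int s^0(t,y)g_0(t|y)\,dt$. Since $s\in\mathcal U$, the function $D_\infty$ integrates to zero against normal densities with uncountably many different means. Uniqueness of the two-sided Laplace transform gives $D_\infty=0$. Consequently $E(s\,Qq)=E(qD_\infty)=0$ whenever $Qq\in L_2(P)$.

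For bounded $a'$,
$$Ta'=E\{a'(X)\mid O\}-Q\{E(a'\mid Y)\},$$
and both terms are square integrable and orthogonal to $s$. Continuity of $T$ gives $s\perp Ta$. Therefore $Es^2=0$.

**(c)** Let $t_j$ be a $(1-1/j)$-quantile of $X$, $j\ge2$, and let $D$ and $V$ correspond to $\psi$. Then $D^2,V^2\le w$. The function $\Delta D1(X\le t_j)/\pi$ has second moment at most $E[w^2\log\{1/\bar F(t_j|Y)\}]$, which is finite by (8). So it lies in $\mathcal A_1$, and its projection on $\mathcal A_2^\perp$ lies in $\mathcal H$. By (6), that projection is
$$V(0)-V(t_j)\bar F(t_j)+M_X\{1(t\le t_j)(D-V)/\pi\}+M_X(u_j),\qquad u_j=\frac{1(t\le t_j)V(t_j)\bar F(t_j)}{\pi\bar F(t)}.$$
The sum of the first three terms converges to $\psi$ in $L_2(P)$. Also $u_j\to0$ pointwise, and
$$\|M_X(u_j)\|^2\le E\Big\{w^2\bar F(t_j)^2\int_0^{t_j}\bar F^{-3}dF\Big\}\le Ew^2/2.$$
Thus $M_X(u_j)\to0$ weakly. A closed subspace is weakly closed, so $\psi\in\mathcal H$ and $E(s\psi)=0$.

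**(iii)** Now let $t_j(z)$ be a $(1-1/j)$-quantile of $W$ given $z$. Draw $U$ uniformly on $[t_j(Z),t_{j+1}(Z)]$, independently of everything else given $Z$. Let $P_j$ be the law obtained by replacing $C$ with $\min(C,U)$. The observation changes with probability at most $1/j$.

Case (b) holds at $P_j$ with $\tau=t_{j+1}(z)$. Indeed, the law of $Y$ given $(X,Z,\Delta=1)$ is unchanged. Moreover, the original $\text{pr}(\Delta=1\mid x,z)$ is at least $\int\pi(y,\tau,z)f_{\theta_0}(y|x,z)\,dy$, which is positive and continuous on $[0,\tau]$. So $I_{\rm eff}(P_j)=I_*(P_j)$.

Finally,
$$c^TI_*c=\sup_{\psi\in\mathcal H}\{2E(\psi\,c^TS^F)-E\psi^2\}.$$
Integrating out $U$ maps $\mathcal A_i(P_j)$ into $\mathcal A_i(P)$ for $i=1,2$. It preserves $E(\psi S^F)$ and does not increase $E\psi^2$. Hence $I_*(P_j)\le I_*(P)$. ∎

### S3. Auxiliary results

Put $\psi_k=\Delta e_{k,\theta_0,g_0}+M_C(v^{[k]})$. Differentiating (3) gives
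$$J_k:=-P\Delta\,\partial_\theta e_{k,\theta_0,g_0}=E(\psi_kS_\theta^T).$$

**Lemma 1 (identification).** *The $\psi_k$ are dense in $\mathcal H^p$. There are $k_0$ and $\delta>0$ such that $\max_{k\le k_0}|P\Delta e_{k,\theta,g_0}|\ge\delta|\theta-\theta_0|$ on $\Theta$.*

*Proof.* Let $\bar\pi=\text{pr}(\Delta=1\mid X,Z)$. As $j\to\infty$ with $\phi$ fixed, $\Delta e_{k,\theta_0,g_0}$ converges boundedly to
$$\Delta\bar\pi\{\phi-E(\phi\mid X,Z,\Delta=1)\}.$$
This is a continuous function of $\Delta\phi\in L_2(P)$. Its range contains $\Delta e1(\bar\pi>\varepsilon)$ for every $\Delta e\in\mathcal A_1^p$ and $\varepsilon>0$. Since $\mathcal C$ is dense in $L_2$ of every finite Borel measure, the first claim follows.

Some $J_k$ is therefore close to $I_*$ and invertible. This gives the inequality near $\theta_0$.

Next suppose $P\Delta e_{k,\theta,g_0}=0$ for all $k$. Varying $\phi$ shows that, for every $j$ and almost everywhere,
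$$\chi\pi\Big\{f_{\theta_0}\int\chi\pi f_\theta\,dy'-f_\theta\int\chi\pi f_{\theta_0}\,dy'\Big\}=0.$$
For almost every $(x,z)$ with $\bar\pi>0$, the two normal densities are then proportional on a set of positive Lebesgue measure, and hence equal. By (A2), $\theta=\theta_0$. Continuity and compactness give the inequality away from $\theta_0$. ∎

For the next three lemmas, the working model is correct and satisfies (A3). Let $P_R$ be the law of $O$ when only $R_0$ is replaced by $R$. Let $h(R,R')$ be the $L_2$ distance between the root densities of $P_R$ and $P_{R'}$. Then $h\le Kd$.

**Lemma 2 (localization).** *With probability tending to one, $\mathcal T$ contains $\hat R$ and every $R$ with $d(R,R_0)\le r$. Moreover, $\sup_{\mathcal T}h(R,R_0)=\tilde O(r)$.*

*Proof.* Let $R^\circ$ be the net point nearest $R_0$, and $h_0=h(R^\circ,R_0)\le Kr$. For another net point $R'$, put $\Xi=\Xi_{R^\circ,R'}$ and $x^2=(P_{R^\circ}+P_{R'})\Xi^2$. Then $x\ge h(R^\circ,R')$ and $P_{R^\circ}\Xi=-x^2/2$. Expanding the true root density around that of $P_{R^\circ}$, and using $|\Xi|\le1$, gives
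$$P\Xi\le-x^2/2+2xh_0+h_0^2\le-x^2/4+5h_0^2,\qquad P\Xi^2\le2x^2+2h_0^2.$$
The net has log cardinality $O(n_1r^2)$, and $n_1r^2\to\infty$. By Bernstein's inequality and a union bound, with probability tending to one,
$$\mathbb P_1\Xi\le-x^2/8+Kr^2\quad\text{for all }R'.$$
By antisymmetry, $R^\circ$ has score at least $-Kr^2$. Every $R'$ with score at least $-r^2\log n$ has $x=\tilde O(r)$. ∎

Put $\mu=EA_O$ and $d\nu=\hat\lambda\,d\mu$. Let $v^\circ$ be $v$ with its outcome component, if any, centered under the density $\hat\lambda(\cdot,z)$. Then $\hat M(v^\circ)=\hat M(v)$ and $\|v^\circ\|_\nu\le\|v\|_\nu$.

**Lemma 3 (linearization).** *Uniformly over $R,R'\in\mathcal T$ and $|v|\le1$:*

1. *$\|s_R-s_{R'}\|_\nu\le2\|\sqrt{\lambda_R}-\sqrt{\lambda_{R'}}\|_\mu=\tilde O\{h(R,R')\}$.*
2. *$P_R\hat M(v)=\int v(\lambda_R-\hat\lambda)\,d\mu+\tilde O(r^2)=\langle v,s_R\rangle_\nu+\tilde O(r^2)$.*
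3. *$P\hat M(v)^2=\|v^\circ\|_\nu^2+\tilde O(r)$.*
4. *For a censoring model, $\|\hat M(v)-M_C(v1_{\mathcal D})\|=\tilde O(r)$.*

*Proof.* Write $L_0=L_{R_0}$. For a censoring model, let $\omega$ be the law of $(Y,X,Z)$. For a covariate model, let $d\omega=g_0(x|y,z)\,dx\,dy\,dP_Z$. At each $(y,z)$ define
$$H_x^2(R,R')=\int_0^x(\sqrt{q_R}-\sqrt{q_{R'}})^2dt+\{\sqrt{L_R(x)}-\sqrt{L_{R'}(x)}\}^2.$$
In both models, $h^2=\int H_x^2\,d\omega$ and $\int L_R(0)\,d\omega=1$. On the time component,
$$\int v\,d\mu=\int\!\!\int_0^xv1_{\mathcal D}L_0\,dt\,d\omega.$$
The $L_R$ are uniformly bounded. Hence $\int\lambda_R\,dt\le1+\log(K/\kappa)$, and $\hat M(v)$ is bounded by $\tilde O(1)$.

*Part 1.* The triangle inequality gives $\sup_{t\le x}|\sqrt{L_R}-\sqrt{L_{R'}}|\le H_x$. So, for $t\le x$,
$$|\sqrt{\lambda_R}-\sqrt{\lambda_{R'}}|\le\kappa^{-1/2}|\sqrt{q_R}-\sqrt{q_{R'}}|+\kappa^{-1}\sqrt{q_{R'}}\,H_x.$$
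It follows that
$$\int_0^x(\sqrt{\lambda_R}-\sqrt{\lambda_{R'}})^2dt=\tilde O(H_x^2),\qquad\int_0^x|\lambda_R-\lambda_{R'}|\,dt=\tilde O(H_x).\tag{9}$$
Integrate over $\omega$. The outcome component contributes at most $h^2$ to the squared norm.

*Part 2.* The time component of $P_R\hat M(v)$ is $\int\!\int_0^xv1_{\mathcal D}(q_R-\hat\lambda L_R)\,dt\,d\omega$, and
$$q_R-\hat\lambda L_R=L_0(\lambda_R-\hat\lambda)+(L_R-L_0)(\lambda_R-\hat\lambda)+\lambda_R(\kappa-L_R)_+.\tag{10}$$
On $\mathcal D$ we have $(\kappa-L_R)_+\le(\sqrt{L_R}-\sqrt{\hat L})^2$. By (9) and Lemma 2, the last two terms of (10) contribute $\tilde O(r^2)$. The outcome component has no remainder. For the second equality, use part 1 and
$$\lambda_R-\hat\lambda=s_R\hat\lambda+(\sqrt{\lambda_R}-\sqrt{\hat\lambda})^2.$$

*Part 3.* Replacing $P$ by $P_{\hat R}$ costs $\tilde O(r)$. Under $P_{\hat R}$, the martingale isometry gives $\|v^\circ\|_\nu^2$ with $\hat L$ in place of $L_0$. Changing back costs $\tilde O(r)$, because $|\hat L-L_0|\le H_x\{\hat L(0)^{1/2}+L_0(0)^{1/2}\}$ for $t\le x$.

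*Part 4.* We have $\lambda_C=\lambda_{R_0}$ where $\pi\ge\kappa$. A point $t\le X$ in $\mathcal D$ with $\pi<\kappa$ forces $H_X^2(R_0,\hat R)\ge\kappa$. Hence
$$|\hat M(v)-M_C(v1_{\mathcal D})|\le\tilde O(H_X)+1(H_X^2\ge\kappa)\log\{1/\pi(Y,C,Z)\}.$$
The logarithm is standard exponential given $(Y,X,Z)$. Square and integrate. ∎

The next lemma requires the comparison function to be bounded, but neither smooth nor estimable. This is why the second nuisance distribution can be arbitrary.

**Lemma 4 (balancing).** *Suppose $v^*$ does not depend on the third sample, $|v^*|\le B$, and $\sup_{\mathcal T}|b(v^*,R)|=\tilde O(r^2)$. Then*
$$\sup_{R\in\mathcal T}|b(\hat v,R)|+\tfrac\rho2\|\hat v\|_\nu^2\le\tfrac\rho2\|v^*\|_\nu^2+\tilde O(r^2).$$

*Proof.* Condition on the first two samples, and put $b_\iota(v)=EG_\iota(v,O)$.

*Chaining.* By Lemma 3(1), an unclipped increment at level $l$ has $L_2(\nu)$ norm $\tilde O(\varepsilon_l)$. Clipping changes it by $\tilde O(\varepsilon_l^2/a_l)=\tilde O(r^2)$ in $L_1(\nu)$. The hypothesis on $v^*$ therefore gives
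$$b_\iota(v^*)=\tilde O(r^2),\qquad\ell_\iota=\tilde O(\varepsilon_l),\qquad\ell(R)-\ell(R^{(l_n)})=\tilde O(r^2).$$
There are $O(\log n)$ levels, and each $\mathcal E_l$ is symmetric. Telescoping yields
$$\sup_R|b(\hat v,R)|\le\sum_l\max_{\iota\in\mathcal E_l}b_\iota(\hat v)+\tilde O(r^2).\tag{11}$$

*One level.* Since $\varepsilon_l\le2a_l$, we have $a_l\le\alpha_l^{-1}=\tilde O(a_l)$. For $|v|\le B$ and large $n$, we also have $\alpha_l|G_\iota|\le1$ and, by Cauchy–Schwarz, $EG_\iota^2=\tilde O(\varepsilon_l^2)$.

Write $G_{i\iota}=G_\iota(v_i,O_i)$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to the normalizing constants of the weights gives
$$\max_\iota\sum_iG_{i\iota}\le\sum_{i,\iota}w_{i\iota}G_{i\iota}+\alpha_l^{-1}\log|\mathcal E_l|+\alpha_l\sum_{i,\iota}w_{i\iota}G_{i\iota}^2.$$
Applying it to the conditional expectations of $e^{-\alpha_lG_{i\iota}}$ gives
$$E\max_\iota\sum_i\{b_\iota(v_i)-G_{i\iota}\}\le\alpha_l^{-1}\log|\mathcal E_l|+\alpha_ln_1\tilde O(\varepsilon_l^2).$$
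This maximum is nonnegative by symmetry. As $\log|\mathcal E_l|=O(\varepsilon_l^{-\gamma})$ and $\gamma<2$, all these remainders have expectation
$$\tilde O(\varepsilon_l^{2-\gamma}r^{-2}+n_1r^2)=\tilde O(n_1r^2).$$
The martingale $\sum_{i,\iota}w_{i\iota}\{G_{i\iota}-b_\iota(v_i)\}$ has standard deviation $\tilde O(n_1^{1/2}r)$, which is smaller. Since $b_\iota$ is affine, Markov's inequality gives, simultaneously for all levels,
$$\max_{\iota\in\mathcal E_l}b_\iota(\hat v)\le n_1^{-1}\sum_i\sum_{\iota\in\mathcal E_l}w_{i\iota}b_\iota(v_i)+\tilde O(r^2).\tag{12}$$

*Conclusion.* Put $\bar s_i=\sum_l\sum_\iota w_{i\iota}s_\iota$. We have $b_\iota(v_i)=b_\iota(v^*)+\langle v^*-v_i,s_\iota\rangle_\nu$. So (11) and (12) give
$$\sup_R|b(\hat v,R)|\le n_1^{-1}\sum_i\langle v^*-v_i,\bar s_i\rangle_\nu+\tilde O(r^2).$$
Pointwise, $v_i$ is the projection of $\bar s_i/\rho$ on $[-B,B]$. Hence
$$(v^*-v_i)\bar s_i\le\rho(v^*-v_i)v_i\le\tfrac\rho2(v^{*2}-v_i^2).$$
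Integrate over $\nu$ and apply Jensen's inequality. ∎

### S4. Proof of Theorem 1

**Initial estimate.** Write $\hat\pi=\pi_{\hat g}$. Then
$$E(\hat\pi-\pi)^2(Y,X,Z)\le4h^2(\hat g,g_0)=\tilde O(r^2).$$
Use (4), and Hoeffding's inequality on a grid in $\theta$. Uniformly in $\theta$ and $k\le k_n$,
$$\mathbb P_2\Delta e_{k,\theta,\hat g}=P\Delta e_{k,\theta,g_0}+\tilde O(r),$$
and the same holds for the first derivative. The population term vanishes at $\theta_0$. Lemma 1 gives $\tilde\theta-\theta_0=\tilde O(r)$, and so $\hat J_k-J_k=\tilde O(r)$.

Let $\psi_k'\in\mathcal H^p$ be $\psi_k$ with $v^{[k]}$ replaced by $v^{[k]}1_{\mathcal D}$. By (4) and Lemma 3(4), $\|\tilde\varphi_k-J_k^{-1}\psi_k'\|=\tilde O(r)$ uniformly over the admissible $k$. Also $E(\psi_k'S_*^T)=J_k$. The same concentration argument and Pythagoras' theorem give, uniformly,
$$\mathbb P_2|\tilde\varphi_k|^2=\|\varphi_*\|^2+\|J_k^{-1}\psi_k'-\varphi_*\|^2+o_p(1).$$
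Under $P_{\hat g}$, the variable $\hat\pi(Y,C,Z)$ is uniform. Thus
$$P\{\Delta=0,\ \hat\pi(Y,W,Z)<4\kappa\}\le4\kappa+\tilde O(r),$$
so $\|\psi_k'-\psi_k\|=o_p(1)$ for fixed $k$. Each fixed $k$ with $J_k$ invertible is admissible with probability tending to one. By the density statement of Lemma 1, the selected function satisfies
$$\|\xi+\hat M(\tilde v)-\varphi_*\|=o_p(1).\tag{13}$$

**Variance.** Let $u(y,t,z)=E(\xi\mid W\ge t,y,z)$ and $v^*=(u-\tilde v)1_{\mathcal D}$. Then $|v^*|\le B$ for large $n$, and $b(v^*,R)=0$ for all $R$.

By (7), the projection of $\xi+M_C(\tilde v1_{\mathcal D})$ on $\mathcal A_2$ is $M_C(\tilde v1_{\mathcal D}-u)$. Since $\varphi_*\perp\mathcal A_2$, (13) and Lemma 3(4) imply $\|M_C(v^*)\|=o_p(1)$. Parts 3 and 4 of Lemma 3 then give $\|v^*\|_\nu=o_p(1)$. Lemma 4 yields
$$\|\hat v\|_\nu=o_p(1),\qquad b(\hat v,g_0)=o_p(\rho).$$
In particular, $\|\hat\varphi-\varphi_*\|=o_p(1)$.

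**Bias.** For the selected $k$, put $e=e_{k,\theta_0,\hat g}$. By (3), $P\Delta e=E\{e(\pi-\hat\pi)\}$. Moreover, $\int_0^x\lambda_g\,dt=\Gamma(\pi_g)$, where
$$\Gamma(a)=\int_a^1\frac{da'}{\max(a',\kappa)}$$
has a derivative with Lipschitz constant $\kappa^{-2}$. Where $e\ne0$ we have $\hat\pi\ge4\kappa$. There the whole segment $t\le x$ lies in $\mathcal D$, and
$$\pi\{\Gamma(\pi)-\Gamma(\hat\pi)\}=-(\pi-\hat\pi)+\tilde O\{(\pi-\hat\pi)^2\}.$$
Together with Lemma 3(1), this gives
$$P\Delta e=-E\Big\{\Delta e\int(\lambda_{g_0}-\hat\lambda)\,dA_O\Big\}+\tilde O(r^2)=-E\Big(\Delta e\int s_{g_0}\hat\lambda\,dA_O\Big)+\tilde O(r^2).$$
Replacing $\theta_0$ by $\tilde\theta$ in the last expectation costs $\tilde O(r^2)$. A Taylor expansion gives
$$P\xi=\hat J_k^{-1}P\Delta e-(\tilde\theta-\theta_0)+\tilde O(r^2).$$
Adding Lemma 3(2), we obtain
$$P\hat\varphi=\theta_0-\tilde\theta-b(\hat v,g_0)+\tilde O(r^2)=\theta_0-\tilde\theta+o_p(n^{-1/2}).$$

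**Asymptotic normality.** The fourth sample is independent of $\hat\varphi$ and has size $n-o(n)$. By Chebyshev's inequality,
$$\hat\theta-\theta_0=(\mathbb P_4-P)\hat\varphi+o_p(n^{-1/2})=n^{-1}\sum_{i=1}^n\varphi_*(O_i)+o_p(n^{-1/2}).$$
Also $\mathbb P_4|\hat\varphi-\varphi_*|^2=o_p(1)$, so $\hat\Sigma\to_pI_*^{-1}$.

Finally, $\varphi_*$ is orthogonal to $\mathcal A_2$ and $\mathcal U^\perp$, whose sum contains all nuisance scores, and $E(\varphi_*S_\theta^T)$ is the identity. So $\varphi_*$ is a gradient and the estimator is regular. It is the efficient gradient when $I_*=I_{\rm eff}$. ∎

### S5. Proof of Theorem 2

By (3), $P_R\Delta e_{k,\theta(R),g_0}=0$. Lemma 1 therefore gives
$$|\theta(R)-\theta_0|\le Kh(R,R_0)=\tilde O(r)\quad\text{on }\mathcal T.$$

**A bounded comparison function.** Fix $\delta>0$, and choose $k$ with $\psi_k$ close to $S_*$. Multiply $e_{k,\theta,g_0}$ by $1\{\inf_{|y|\le j}L_0(y,x,z)\ge\varepsilon\}$. This factor depends only on $(x,z)$, so it preserves (3), and it tends to one almost surely as $\varepsilon\downarrow0$. Then multiply by $c^T$ times the inverse of the resulting matrix $J_k$.

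For suitable $k$ and $\varepsilon$, we obtain a scalar family $e_\theta$ supported on $\{L_0\ge\varepsilon\}$ and bounded along with two $\theta$-derivatives. It satisfies
$$P_R\Delta e_{\theta(R)}=0,\qquad-P\Delta\,\partial_\theta e_{\theta_0}=c^T.$$
Moreover, the projection of $\Delta e_{\theta_0}$ on $\mathcal A_2^\perp$ has squared norm at most $c^TI_*^{-1}c+\delta$. With $e=e_{\theta_0}$, a Taylor expansion gives
$$P_R\Delta e=c^T\{\theta(R)-\theta_0\}+\tilde O(r^2)\quad\text{on }\mathcal T.\tag{14}$$

Take $u$ as in (7). Define $v^*=e-u$ on the time component and $v^*=u(y,0,z)$ on the outcome component. This function is bounded whatever $g_0$ is. Its time component vanishes off $\{L_0\ge\varepsilon\}$, since $L_0$ decreases in $t$. By (7) and Lemma 3(1),
$$\|v^*\|_\nu^2\le c^TI_*^{-1}c+\delta+\tilde O(r).$$

We next check the hypothesis of Lemma 4. From $\pi uL_0=\int_t^\infty\pi eq_{R_0}$ we get $\partial_t(\pi u)=-\lambda_X\pi(e-u)$. Integrating $\partial_t(\pi uL_R)$ yields
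$$\int\pi eq_R\,dt=u(0)L_R(0)+\int\pi v^*(q_R-\lambda_XL_R)\,dt.$$
For large $n$ we have $\varepsilon\ge16\kappa$, so $\lambda_X=\lambda_{R_0}$ on the time support of $v^*$. Integrate the last display over $dy\,dP_Z$. Use $Eu(Y,0,Z)=P\Delta e=0$, and apply the argument for (10) with $R_0$ in place of $\hat R$. This gives
$$P_R\Delta e=\int v^*(\lambda_R-\lambda_{R_0})\,d\mu+\tilde O(r^2).\tag{15}$$
Here, omitting the points outside $\mathcal D$ costs $\tilde O(r^2)$, because a point $t\le x$ with $\hat L<4\kappa$ and $L_0\ge16\kappa$ forces $H_x^2(R_0,\hat R)\ge4\kappa$.

Subtract (15) at $\hat R$ from (15) at $R$. By (14) and Lemma 3(2), $\sup_{\mathcal T}|b(v^*,R)|=\tilde O(r^2)$.

**Bias and variance.** Since $\delta$ is arbitrary, Lemma 4 gives
$$\sup_{\mathcal T}|b(\hat v,R)|=O_p(\rho),\qquad\|\hat v\|_\nu^2\le c^TI_*^{-1}c+o_p(1).$$
By Lemma 3,
$$P\hat M(\hat v)=c^T(\theta_0-\tilde\theta)+O_p(\rho),\qquad\text{var}\{\hat M(\hat v)\}=\|\hat v^\circ\|_\nu^2+\tilde O(r).$$

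To bound the variance below, take $R_1=(\theta_0+rc,f_0)$, which lies in $\mathcal T$ by Lemma 2. Since $\hat M(\hat v^\circ)=\hat M(\hat v)$, Lemma 3(2) gives
$$r=\ell(R_1)-\ell(R_0)=\langle\hat v^\circ,s_{R_1}-s_{R_0}\rangle_\nu+O_p(\rho)\le\tilde O(r)\|\hat v^\circ\|_\nu+o_p(r).$$
So the variance exceeds a negative power of $\log n$ with probability tending to one.

The function $\hat M(\hat v)$ is bounded by a power of $\log n$, and $n^{1/2}\rho$ decays polynomially. Conditionally on the training samples, Lyapunov's theorem therefore applies, and the bias is negligible relative to the standard error. Chebyshev's inequality shows that $\hat\sigma_c^2$ divided by the variance tends to one in probability. This proves (5). ∎

### S6. Proof of Corollary 1

We have $|\zeta_{i,g}|\le2$ and $P_g\zeta_{i,g}=0$. By Hoeffding's inequality, $(\mathbb P_2-P)\zeta_{i,\hat g}=\tilde O(n^{-1/2})$ uniformly in $i\le\log n$.

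Suppose $P_g=P$ for some $g\in\mathcal G$. Replacing $g_0$ by $g$ changes neither the law of the data nor $I_*$. By Lemma 2, the test statistic is $\tilde O(r)=o(n^{-1/4})$. The first estimator is selected with probability tending to one, and Theorem 1 applies.

Otherwise the covariate model is correct. For $g\in\mathcal G$,
$$P\zeta_{i,g}=E\int\phi_i\,\bar F\,(g_0\pi_g-g\pi)\,dt.$$
If this vanished for every $i$, then $\pi_g/\pi$ would equal one wherever $\bar F\pi>0$. Continuity and monotonicity would give $\pi_g=\pi$ wherever $\bar F>0$, and hence $P_g=P$. So some $P\zeta_{i,g}$ is nonzero.

Each map $g\mapsto P\zeta_{i,g}$ is $d$-continuous, and $\mathcal G$ is compact. Hence $\inf_g\max_{i\le i_0}|P\zeta_{i,g}|>0$ for some $i_0$. The second estimator is selected with probability tending to one, and Theorem 2 applies. ∎
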